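# Sharp Cubic and Quartic Iteration Bounds for Primal-Dual Splitting Algorithms in Infimal Convolution Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case iteration count of two primal-dual splitting algorithms on the anisotropic $\ell_2$-IC denoising model for $N\times N$ images with values in $[0,255]$. The weights are fixed with $\alpha_1<\min\{2\alpha_2,42.5\}$, and the Euclidean error $\epsilon$ lies between a constant and a constant multiple of $N$. The worst case is taken over images and bounded starting points. With the best constant step sizes allowed by Boţ and Hendrich, the forward–backward algorithm needs $\Theta(N^4/\epsilon^2)$ iterations. With the best ones allowed by the relaxed condition of Chen, Luo, Tang and Dong, it needs $\Theta(N^3/\epsilon^2)$. The relaxation therefore gains exactly a factor of order $N$. For steps kept a fixed distance from the ends of their admissible interval, the averaged iterates of the forward–backward–half-forward algorithm settle within $\epsilon$ only after $\Theta(N^4/\epsilon^2)$ iterations. The lower bounds come from explicit images.

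**Keywords:** primal-dual algorithm; infimal convolution; iteration complexity; lower bound

## 1. Introduction

Monotone inclusions with parallel sums of linearly composed operators were studied by Becker and Combettes [1] and by Boţ and Hendrich [2]. Their main application is the infimal convolution of first- and second-order total variation [3,4]. Chen, Luo, Tang and Dong [5] enlarged the parameter range of the forward–backward algorithm of [2]. They also introduced a forward–backward–half-forward algorithm based on [6]. Both were tested on the following problem.

**Problem 1** ($\ell_2$-IC). *Let $C=[0,255]^{N\times N}$, $b\in C$ and $\alpha_1,\alpha_2>0$. Let $\mathcal D_1,\mathcal D_2$ be the first- and second-order difference operators of Section 2. Find the unique $x$-part $x^*$ of a minimizer of*
$$F(x,y)=\tfrac12\|x-b\|^2+\alpha_1\|\mathcal D_1(x-y)\|_1+\alpha_2\|\mathcal D_2y\|_1,\qquad x\in C,\ y\in\mathbb R^{N\times N}.$$

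Both algorithms act on $w=(x,p,q,z,y,v)$. Put $B_i=\{\|\cdot\|_\infty\le\alpha_i\}$, and write $P$ for projections. The forward–backward (FB) algorithm is $w_{n+1}=w_n+\lambda_n(Tw_n-w_n)$, where $Tw=\tilde w$ is defined by
$$
\begin{aligned}
\tilde x&=P_C(x-\tau(x-b+v)), & \tilde z&=z+\gamma_1(\tilde v-\mathcal D_1^T(2\tilde p-p)),\\
\tilde p&=P_{B_1}(p+\theta_1\mathcal D_1z), & \tilde y&=y+\gamma_2(\tilde v-\mathcal D_2^T(2\tilde q-q)),\\
\tilde q&=P_{B_2}(q+\theta_2\mathcal D_2y), & \tilde v&=v+\sigma(2\tilde x-x-\tilde z-\tilde y).
\end{aligned}\tag{1}
$$
Solving the three equations on the right gives the explicit form in [2,5]. Set
$$\bar\alpha=\max\{\sqrt{\tau\sigma},\ \sqrt{\theta_1\gamma_1}\,\|\mathcal D_1\|,\ \sqrt{\theta_2\gamma_2}\,\|\mathcal D_2\|\},\qquad \beta=\tau^{-1}-\sigma .$$
The condition of [2] requires
$$2(1-\bar\alpha)\min\{\tau^{-1},\sigma^{-1},\theta_1^{-1},\theta_2^{-1},\gamma_1^{-1},\gamma_2^{-1}\}>1,\qquad 0<\lambda_n\le1. \tag{2}$$
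Theorem 1 of [5] relaxes this to
$$\bar\alpha<1,\qquad 2\beta>1,\qquad 0\le\lambda_n\le 2-\tfrac1{2\beta}. \tag{3}$$
Both papers also keep $\lambda_n$ from degenerating, which our lower bounds do not need. The forward–backward–half-forward (FBHF) algorithm is recalled in (7).

The advantages reported in [5] are small constant factors. How much can the new parameter ranges gain on large images? The known $O(1/n)$ rates [7], and the mixed rates for partially strongly convex problems [8], have constants that depend on the size of the auxiliary variables. The lower bounds of [9,10] design the operators to be difficult, so they do not apply to fixed difference operators. Jacobs, Léger, Li and Osher [11] tune step sizes and use Poisson solves to remove grid dependence for total variation denoising, but do not treat Problem 1.

In this paper, we prove matching upper and lower bounds for Problem 1 itself, in the range (4)–(5) below. The best worst-case count for FB has order $N^4/\epsilon^2$ under (2), and order $N^3/\epsilon^2$ under (3). The averaged FBHF iterates remain at order $N^4/\epsilon^2$. For constant $\epsilon$, these counts exceed the number of pixels. Thus they cannot be explained by finite propagation speed, since information crosses the image in $O(N)$ iterations.

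The Fejér-type estimates we use are adaptations of standard arguments [6,12]. The new ingredient is the family of images in Lemma 2. On these images, $y$ must travel a distance of order $N^2$, driven by a residual that can be as small as $N^{-2}$.

Section 2 fixes notation. Section 3 constructs the images and proves the bounds. Section 4 evaluates them for the parameters of [5], and Section 5 concludes.

## 2. Preliminaries

Unmarked norms are Euclidean. For $u\in\mathbb R^N$, let $(Du)_i=u_{i+1}-u_i$ for $i<N$, and $(Du)_N=0$. Then $(D^Tp)_i=p_{i-1}-p_i$, where $p_0$ and $p_N$ are read as zero. We call the index $i$ of $Du$ an *edge*. Put $\Delta=D^TD$ and $(f\otimes g)_{ij}=f_ig_j$. The operators of Problem 1 are
$$\mathcal D_1(f\otimes g)=(Df\otimes g,\ f\otimes Dg),\qquad \mathcal D_2(f\otimes g)=(\Delta f\otimes g,\ f\otimes\Delta g).$$
In [5], $\mathcal D_2$ has the opposite sign, which only changes the sign of $q$.

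We assume throughout that
$$0<\alpha_1<2\alpha_2,\qquad \alpha_1<42.5. \tag{4}$$
All weights in Table 1 of [5] satisfy (4). Define
$$a=\Big\lceil\frac{2\alpha_2}{\alpha_1}\Big\rceil+1\ge3,\qquad \delta=\min\Big\{\alpha_1,\ \alpha_2-\frac{\alpha_1}2,\ \frac{127.5-3\alpha_1}{2a}\Big\}.$$
We also assume that
$$N\ge\max\{3a+36,\ \alpha_1/\delta\},\qquad \delta\le\epsilon\le\delta N/7. \tag{5}$$
An error $\epsilon$ is a root-mean-square error of $\epsilon/N$ per pixel. Since $\|\Delta\|=4\cos^2(\pi/2N)$, we have $\|\mathcal D_1\|^2\le8$ and $31\le\|\mathcal D_2\|^2\le32$.

With $N_C$ denoting the normal cone, define, as in Lemma 2 of [5],
$$
\begin{aligned}
\boldsymbol Mw&=N_C(x)\times N_{B_1}(p)\times N_{B_2}(q)\times\{(-v,-v,z+y)\},\\
\boldsymbol Sw&=(v,-\mathcal D_1z,-\mathcal D_2y,\mathcal D_1^Tp,\mathcal D_2^Tq,-x),\\
\boldsymbol Qw&=(x-b,0,0,0,0,0),\qquad \boldsymbol A=\boldsymbol M+\boldsymbol S+\boldsymbol Q .
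\end{aligned}
$$
The operator $\boldsymbol M$ is maximally monotone. The operator $\boldsymbol S$ is skew, with norm $l=\max\{1,\|\mathcal D_1\|,\|\mathcal D_2\|\}$. Every zero of $\boldsymbol A$ has first component $x^*$. Subscripts such as $r_y$ denote components.

Suppose that
$$x=z+y\in C,\quad v=b-x=\mathcal D_1^Tp,\quad \mathcal D_1z\in N_{B_1}(p),\quad \mathcal D_2y\in N_{B_2}(q). \tag{6}$$
Then $\boldsymbol Aw$ contains the vector $r$ whose only possibly nonzero component is $r_y=\mathcal D_2^Tq-v$. Moreover, $(0,r_y)$ is a subgradient of $F$ at $(x,y)$. The inclusion $\mathcal D_1z\in N_{B_1}(p)$ means that $p\in B_1$ and $p=\alpha_1\operatorname{sign}(\mathcal D_1z)$ wherever $\mathcal D_1z\neq0$. The last inclusion in (6) is read in the same way.

The FBHF algorithm of [5] is
$$\tilde w_n=(\mathrm{Id}+s_n\boldsymbol M)^{-1}\big(w_n-s_n(\boldsymbol S+\boldsymbol Q)w_n\big),\qquad w_{n+1}=\tilde w_n+s_n\boldsymbol S(w_n-\tilde w_n). \tag{7}$$
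Its steps satisfy $\eta\le s_n\le\chi-\eta$, where $\eta>0$ and $\chi$ is the positive root of $1-l^2s^2-s/2$.

For FB, define a symmetric operator $V$ by
$$\|w\|_V^2=\|w\|_\Lambda^2-2\langle x,v\rangle+2\langle p,\mathcal D_1z\rangle+2\langle q,\mathcal D_2y\rangle,$$
$$\|w\|_\Lambda^2=\frac{\|x\|^2}\tau+\frac{\|p\|^2}{\theta_1}+\frac{\|q\|^2}{\theta_2}+\frac{\|z\|^2}{\gamma_1}+\frac{\|y\|^2}{\gamma_2}+\frac{\|v\|^2}\sigma .$$
Under (3), Young's inequality gives
$$(1-\bar\alpha)\|w\|_\Lambda^2\le\|w\|_V^2\le2\|w\|_\Lambda^2,\qquad \|w\|_V^2\ge\beta\|x\|^2\ge\tfrac12\|x\|^2. \tag{8}$$
Writing $d(w)=Tw-w$, the equations (1) are equivalent to
$$-Vd(w)-\boldsymbol Qw\in(\boldsymbol M+\boldsymbol S)Tw. \tag{9}$$
For FBHF, we put $V=\mathrm{Id}$. For both algorithms, $\bar x_n=\frac1n\sum_{k<n}x_k$.

**Definition 1.** *A point $w$ is a bounded start if $x\in C$, $p\in B_1$, $q\in B_2$, and all entries of $z,y,v$ lie in $[-255,255]$. For given FB parameters, $\mathcal N(\epsilon)$ is the supremum, over $b\in C$ and bounded starts, of the first $n$ with $\|x_n-x^*\|\le\epsilon$.*

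The next lemma uses the classical Gagliardo–Nirenberg argument.

**Lemma 1.** *For every $b\in C$, the operator $\boldsymbol A$ has a zero whose components $x^*,p^*,q^*,v^*$ have norm $O(N)$, and whose components $z^*,y^*$ have norm $O(N^2)$. The constants depend only on $\alpha_1,\alpha_2$.*

**Proof.** Let $z$ have mean zero. Let $X_j$ be its total variation along column $j$, and $Y_i$ its total variation along row $i$. Averaging $|z_{ij}-z_{i'j'}|\le X_j+Y_{i'}$ over $(i',j')$ gives $|z_{ij}|\le X_j+N^{-1}\sum_{i'}Y_{i'}$. Similarly, $|z_{ij}|\le Y_i+N^{-1}\sum_{j'}X_{j'}$. Multiplying and summing yields $\|z\|\le\|\mathcal D_1z\|_1$.

Adding a constant to $y$ does not change $F$. Hence $F$ has a minimizer for which $z^*=x^*-y^*$ has mean zero. Comparison with $y=0$ gives
$$\|z^*\|\le\|\mathcal D_1z^*\|_1\le\|\mathcal D_1x^*\|_1\le510N^2 .$$
The subdifferential sum and chain rules supply $p^*\in B_1$, $q^*\in B_2$ and $v^*=\mathcal D_1^Tp^*=\mathcal D_2^Tq^*$, which complete a zero of $\boldsymbol A$. □

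## 3. Main Results

We first construct points that almost solve $0\in\boldsymbol Aw$ but have the wrong image component. In the main construction, a zigzag pattern saturates the dual constraints, so that $y$ can tilt at no cost. Only $\kappa$ exceptional edges determine the correct tilt.

**Lemma 2.** *Let $\kappa=\kappa_1\kappa_2$ with positive integers $\kappa_1,\kappa_2$. Assume that either $\kappa_1=1$ and $\kappa_2\le N$, or $\kappa_1\le N/12$ and $\kappa_2=N$. There exist $b\in C$ and a bounded start $\hat w$ satisfying (6), with residual $r\in\boldsymbol A\hat w$, such that:*

*(i) $x^*-\hat x$ has $2\kappa$ entries equal to $\pm\delta$, and its other entries vanish;*

*(ii) $\|r\|^2\le54\delta^2\kappa^2/N^4$.*

*In particular, $\kappa$ can be chosen so that*
$$\|x^*-\hat x\|\ge2\epsilon,\qquad \|r\|^2\le864\,\epsilon^4/(\delta^2N^4). \tag{10}$$

**Proof.** *Step 1: profiles.* Let $L$ be the largest multiple of 4 with $a+L\le N$, and put $m=\lceil N/3\rceil$. By (5), $L\ge2m+7$.

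Let $\psi$ increase linearly from $\psi_1=-\alpha_2$ to $\psi_a=\alpha_2$. Put $\psi_{a+t}=\alpha_2-\alpha_1$ for odd $t$ with $0<t<L$, and $\psi_i=\alpha_2$ at all other $i\ge a$. Then $\|\psi\|_\infty\le\alpha_2$ and $\|D\psi\|_\infty\le\alpha_1$.

For $0\le t<L$, let $\zeta_{a+t}=0,0,3\delta,-3\delta$ according as $t\equiv0,1,2,3\pmod4$. Put $\zeta=0$ elsewhere. On the edges $a+t$ with $0\le t<L$, we have:

| $t\bmod4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $D\psi$ | $-\alpha_1$ | $\alpha_1$ | $-\alpha_1$ | $\alpha_1$ |
| $D\zeta$ | $0$ | $3\delta$ | $-6\delta$ | $3\delta$ |

On all other edges, $D\zeta=0$. Finally, put
$$\hat h_i=2\delta(\min\{i,a\}-a),\qquad h_i^*=2\delta(\min\{i,a+L\}-a).$$
The vector $\Delta\hat h$ equals $-2\delta$ at index $1$, equals $2\delta$ at index $a$, and vanishes elsewhere. The same holds for $\Delta h^*$, with $a+L$ in place of $a$.

*Step 2: exceptional edges.* Define
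$$f_{a+t}=\kappa_1m^{-2}\max\{0,\ m-|t-m|\},\qquad \Sigma_t=\sum_{s\le t}f_{a+s}.$$
Then $0\le f\le1/4$ and $\sum_if_i=\kappa_1$. Set
$$e_{a+4s}=\lfloor\Sigma_{4s}\rfloor-\lfloor\Sigma_{4s-4}\rfloor\in\{0,1\}\qquad(s\ge1),$$
and $e=0$ elsewhere. Exactly $\kappa_1$ entries of $e$ equal one. They lie at edges $a+t$ with $t\equiv0\pmod4$ and $4\le t\le2m+2$.

Put $u_i=\sum_{i'<i}(e_{i'}-f_{i'})$. For $t\ge0$,
$$u_{a+t+1}=\lfloor\Sigma_{4\lfloor t/4\rfloor}\rfloor-\Sigma_t\in[-2,0].$$
The vector $u$ vanishes outside $a<i<a+L$. With $\rho=D^Tf$, we obtain
$$D^Te=\Delta u+\rho,\qquad \|\rho\|_\infty=\kappa_1/m^2,\qquad \|\rho\|^2=2\kappa_1^2/m^3. \tag{11}$$

Let $g$ be the indicator vector of $\{1,\dots,\kappa_2\}$, and put $\bar g=\kappa_2/N$. Solve $\Delta G=g-\bar g\mathbf 1$ by taking $(DG)_j=-\sum_{j'\le j}(g_{j'}-\bar g)$. Then $\|DG\|_1=\kappa_2(N-\kappa_2)/2\le N^2/8$. We can therefore choose the additive constant so that $\|G\|_\infty\le N^2/16$, and so that $G=0$ if $\kappa_2=N$. In both cases of the lemma,
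$$\|\rho\|_\infty\|G\|_\infty\le1. \tag{12}$$

*Step 3: the image and its solution.* Define
$$
\begin{aligned}
\hat z&=127.5+\zeta\otimes\mathbf 1+\delta\,\mathbf 1\otimes g, & \hat y&=\hat h\otimes\mathbf 1, & \hat x&=\hat z+\hat y,\\
x^*&=\hat x+\delta\,D^Te\otimes g, & y^*&=h^*\otimes\mathbf 1, & z^*&=x^*-y^*,
\end{aligned}
$$
$$p^*=(D\psi\otimes\mathbf 1,\ \alpha_1\mathbf 1\otimes Dg),\qquad q^*=\big(\psi\otimes\mathbf 1,\ \alpha_1\mathbf 1\otimes(g-\tfrac12\mathbf 1)\big).$$
Then $p^*\in B_1$, $q^*\in B_2$, and
$$v^*:=\mathcal D_1^Tp^*=\mathcal D_2^Tq^*=\Delta\psi\otimes\mathbf 1+\alpha_1\mathbf 1\otimes\Delta g .$$
Put $b=x^*+v^*$. The entries of $\hat x$ and $x^*$ are within $2a\delta$ of $127.5$, and $\|v^*\|_\infty\le3\alpha_1$. Hence $\hat x,x^*,b\in C$.

We check the two normal cone conditions in (6). The first component of $\mathcal D_1z^*$ vanishes outside the edges $a+t$ with $0\le t<L$. On these edges, in column $j$, it equals
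$$(D\zeta)_{a+t}+\delta(DD^Te)_{a+t}\,g_j-2\delta .$$
The vector $DD^Te$ equals $2$ at an exceptional edge, $-1$ at its two neighbours, and $0$ elsewhere. By the table, the displayed quantity is nonpositive for even $t$ and nonnegative for odd $t$. These are the signs of $D\psi$.

The second component of $\mathcal D_1z^*$ is $\delta(\mathbf 1+D^Te)\otimes Dg$, and $\mathbf 1+D^Te\ge0$. Thus $\mathcal D_1z^*\in N_{B_1}(p^*)$. Since $\psi_1=-\alpha_2$ and $\psi_{a+L}=\alpha_2$, we also have $\mathcal D_2y^*\in N_{B_2}(q^*)$. So $w^*$ is a zero of $\boldsymbol A$, and $x^*$ solves Problem 1. This proves (i).

*Step 4: the approximate solution.* Put
$$\hat p=p^*+\delta(e\otimes g,\ 0),\qquad \hat q=q^*+\delta(u\otimes g,\ \rho\otimes G),\qquad \hat v=\mathcal D_1^T\hat p=b-\hat x .$$
We have changed $p^*$ only at entries equal to $-\alpha_1$, and $\mathcal D_1\hat z=(D\zeta\otimes\mathbf 1,\ \delta\mathbf 1\otimes Dg)$ vanishes at those entries. Hence $\hat p\in B_1$ and, by the table, $\mathcal D_1\hat z\in N_{B_1}(\hat p)$.

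On the support of $u$, the first component of $\hat q$ lies in $[\alpha_2-\alpha_1-2\delta,\alpha_2]\subset[-\alpha_2,\alpha_2]$. By (12), its second component has modulus at most $\alpha_1/2+\delta\le\alpha_2$. Since $u_1=u_a=0$, we get $\mathcal D_2\hat y\in N_{B_2}(\hat q)$. Thus $\hat w$ satisfies (6), and it is a bounded start.

By (11),
$$r_y=\mathcal D_2^T\hat q-\hat v=\delta\big(\Delta u\otimes g+\rho\otimes(g-\bar g\mathbf 1)-D^Te\otimes g\big)=-\delta\bar g\,\rho\otimes\mathbf 1 .$$
Therefore $\|r\|^2=2\delta^2\kappa^2/(Nm^3)\le54\delta^2\kappa^2/N^4$, which is (ii).

For (10), put $s=2\epsilon^2/\delta^2\in[1,N^2/24]$. Take $\kappa=\lceil s\rceil$ if $s\le N$, and $\kappa=N\lceil s/N\rceil$ otherwise. Then $s\le\kappa\le2s$, and (i) and (ii) give (10). □

The second construction penalizes small dual steps.

**Lemma 3.** *There is $b\in C$ with constant solution $x^*$ and the following property. The bounded start $\hat w=(b,0,0,0,b,0)$ has a residual $r\in\boldsymbol A\hat w$ whose only nonzero component is $r_q=-\mathcal D_2b$, and*
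$$\|x^*-\hat x\|\ge2\epsilon,\qquad \|r\|^2\le16200\,\epsilon^4/(\delta^2N^2). \tag{13}$$

**Proof.** Put $K=3\epsilon/N$, $\nu=\lceil N\sqrt{K/(2\alpha_1)}\,\rceil$ and $\varphi_i=\cos(\pi\nu(i-\frac12)/N)$. By (5), the number inside the ceiling lies in $[1,N/2]$. Hence $\Delta\varphi=\mu\varphi$, with
$$\mu=4\sin^2\frac{\pi\nu}{2N}\in\Big[\frac{2K}{\alpha_1},\frac{20K}{\alpha_1}\Big].$$
Let $b=127.5+K\varphi\otimes\mathbf 1$. Take
$$x^*=z^*=127.5,\quad y^*=0,\quad q^*=(K\mu^{-1}\varphi\otimes\mathbf 1,\,0),\quad p^*=(K\mu^{-1}D\varphi\otimes\mathbf 1,\,0),\quad v^*=b-x^*.$$
Since $K/\mu\le\alpha_1/2<\alpha_2$, this is a zero of $\boldsymbol A$. Finally, $\|b-x^*\|^2=K^2N^2/2=9\epsilon^2/2$ and $\|\mathcal D_2b\|=\mu\|b-x^*\|$. Together with $\delta\le\alpha_1$, these give (13). □

We also need the usual Fejér estimate, taken at an approximate zero.

**Lemma 4.** *Let $0<\eta\le1/2$. Consider FB under (3) with $\eta\le\lambda_n\le2-\frac1{2\beta}-\eta$, or FBHF with $\eta\le s_n\le\chi-\eta$. If $r\in\boldsymbol A\hat w$, then*
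$$\sum_{k<n}\|x_k-\hat x\|^2\le\frac2{\eta^2}\Big(\|w_0-\hat w\|_V+\frac{3n}\eta\|r\|_{V^{-1}}\Big)^2. \tag{14}$$

**Proof.** Write $R_k=\|w_k-\hat w\|_V$, $E=x_k-\hat x$, $d=\tilde w_k-w_k$ and $\varrho=\|r\|_{V^{-1}}$. Let $t=\lambda_k$ for FB and $t=s_k$ for FBHF, so that $\eta\le t\le2$.

We have $r-\boldsymbol Q\hat w\in(\boldsymbol M+\boldsymbol S)\hat w$. For both algorithms, (9) or (7) gives
$$t^{-1}V(w_k-w_{k+1})-\boldsymbol Qw_k\in(\boldsymbol M+\boldsymbol S)\tilde w_k .$$
Apply monotonicity to these two inclusions, and use the identity
$$2\langle w_k-w_{k+1},\tilde w_k-\hat w\rangle_V=R_k^2-R_{k+1}^2-\|d\|_V^2+\|w_{k+1}-\tilde w_k\|_V^2 .$$
This yields
$$R_{k+1}^2\le R_k^2-\omega\|d\|_V^2-2t\langle E,E+d_x\rangle+4\varrho(R_k+\|d\|_V),$$
where $\omega=t(2-t)$ for FB and $\omega=1-l^2t^2$ for FBHF.

In the first case, $\omega\ge t/(2\beta)+\eta^2$. In the second, $\omega\ge t/2+\eta/2$. Thus, in both cases, $\omega\|d\|_V^2\ge\frac t2\|d_x\|^2+\eta^2\|d\|_V^2$. Completing the square and applying Young's inequality, we obtain
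$$R_{k+1}^2+2t\|E+\tfrac12d_x\|^2+\tfrac{\eta^2}2\|d\|_V^2\le R_k^2+4\varrho R_k+8\varrho^2/\eta^2 .$$
Since $\|d_x\|^2\le2\|d\|_V^2$, we have $\|E\|^2\le2\|E+\frac12d_x\|^2+\|d\|_V^2$. The left side above is therefore at least $R_{k+1}^2+\frac{\eta^2}2\|E\|^2$. Hence
$$U_k=\Big(R_k^2+\tfrac{\eta^2}2\sum_{j<k}\|x_j-\hat x\|^2\Big)^{1/2}$$
satisfies $U_{k+1}\le U_k+3\varrho/\eta$, which proves (14). □

### 3.1. Bounds for the Forward–Backward Algorithm

For $\gamma>0$, consider the parameters
$$\tau=\sigma=\tfrac12,\qquad \gamma_1=\gamma_2=\gamma,\qquad \theta_1=\theta_2=\frac1{128\gamma},\qquad \lambda_n=1. \tag{15}$$
They have $\bar\alpha=1/2$ and $\beta=3/2$. They satisfy (3) for every $\gamma$, and they satisfy (2) for $\gamma=1/2$.

**Theorem 1.** *Use (15). There is a constant $c$, depending only on $\alpha_1,\alpha_2$, such that for every $b\in C$ and every bounded start,*
$$\sum_{k\ge0}\|x_k-x^*\|^2\le c\,(N^4/\gamma+\gamma N^2).$$
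*In particular, $\mathcal N(\epsilon)\le c\,(N^4/\gamma+\gamma N^2)/\epsilon^2$.*

**Proof.** Apply Lemma 4 with $\eta=1/2$ and $r=0$ to the zero from Lemma 1. By (8), $\|w_0-w^*\|_V^2=O(N^4/\gamma+\gamma N^2+N^2)$. The last term is dominated by the sum of the first two. □

The next lemma has no margin assumption, so it covers the whole range (3).

**Lemma 5.** *Assume (3), and put $\varrho=\|d(w_0)\|_V$.*

*(i) For $0\le\lambda\le2-\frac1{2\beta}$, the map $w\mapsto w+\lambda d(w)$ is nonexpansive in $\|\cdot\|_V$.*

*(ii) The FB iterates satisfy $\|d(w_n)\|_V\le\varrho$ and $\|x_n-x_0\|^2\le8n\varrho^2$.*

*(iii) Let $r\in\boldsymbol Aw_0$. If only $r_y$ is nonzero, then $\varrho^2\le\gamma_2\|r\|^2$. If only $r_q$ is nonzero, then $\varrho^2\le\theta_2\|r\|^2$.*

**Proof.** For two points $w,w'$, put $\xi=w-w'$ and $\pi=d(w)-d(w')$. Monotonicity in (9) gives
$$\langle\pi,\xi\rangle_V+\|\pi\|_V^2+\langle\xi_x,\xi_x+\pi_x\rangle\le0. \tag{16}$$
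By (8), the last term is at least $-\frac14\|\pi_x\|^2\ge-\frac1{4\beta}\|\pi\|_V^2$. Hence
$$2\langle\pi,\xi\rangle_V\le-\big(2-\tfrac1{2\beta}\big)\|\pi\|_V^2. \tag{17}$$
Expanding $\|\xi+\lambda\pi\|_V^2$ proves (i).

For (ii), apply (17) to $w_{n+1}$ and $w_n$, for which $\xi=\lambda_nd(w_n)$. If $\lambda_n>0$, we get $2\langle\pi,d(w_n)\rangle_V+\|\pi\|_V^2\le0$. Thus $\|d(w_n)\|_V$ is nonincreasing, and $\|w_n-w_0\|_V\le2n\varrho$. Now apply (16) to $w_n$ and $w_0$. Since $\|\pi\|_V^2\ge\frac12\|\pi_x\|^2$,
$$\tfrac12\|\xi_x\|^2\le\|\xi_x\|^2+\langle\xi_x,\pi_x\rangle+\|\pi\|_V^2\le\|\pi\|_V\|\xi\|_V\le4n\varrho^2 .$$

For (iii), write $d=d(w_0)$. Monotonicity between $Tw_0$ and $w_0$ gives $\varrho^2\le-\langle r,d\rangle$. If only $r_y$ is nonzero, the left column of (1) gives $d_x=0$, $d_p=0$ and $d_q=0$. All cross terms in $\|d\|_V^2$ then vanish, so $\|d_y\|\le\sqrt{\gamma_2}\,\varrho$. If only $r_q$ is nonzero, then $q_0=P_{B_2}(q_0+\theta_2(\mathcal D_2y_0+r_q))$, so $\|d_q\|\le\theta_2\|r\|$. The two claims follow. □

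**Theorem 2.** *Assume (4) and (5). Take any parameters satisfying (3), possibly depending on $N$ and $\epsilon$, and put*
$$n_*=\frac{\delta^2}{7000\,\epsilon^2}\max\Big\{\frac{N^4}{\gamma_2},\ \gamma_2N^2\Big\}\ \ge\ \frac{\delta^2N^3}{7000\,\epsilon^2}.$$

*(i) There exist $b\in C$ and a bounded start such that $\|x_n-x^*\|>\epsilon$ for every $n\le n_*$.*

*(ii) There exist $b\in C$ and a bounded start such that $\|x_n-x^*\|_\infty\ge\delta/2$ for every $n\le N^4/(1728\gamma_2)$.*

*Both conclusions also hold for every convex combination of the iterates in the stated range.*

**Proof.** If $\gamma_2\le N$, use the image satisfying (10), and put $\vartheta=\gamma_2$. If $\gamma_2>N$, use Lemma 3, and put $\vartheta=\theta_2$. In the second case, (3) gives $\theta_2\gamma_2<1/31$. By (10) or (13), in either case,
$$8n_*\vartheta\|r\|^2<\epsilon^2. \tag{18}$$
Start at $w_0=\hat w$. By Lemma 5, $\|x_n-\hat x\|<\epsilon$ for all $n\le n_*$, whereas $\|x^*-\hat x\|\ge2\epsilon$. This proves (i).

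For (ii), use Lemma 2 with $\kappa=1$, and again start at $\hat w$. Then $\|x^*-\hat x\|_\infty=\delta$, and $\|x_n-\hat x\|^2\le432n\gamma_2\delta^2/N^4\le\delta^2/4$ in the stated range.

The last assertion holds because balls around $\hat x$ are convex. □

**Corollary 1.** *Under (4) and (5), with constants depending only on $\alpha_1,\alpha_2$,*
$$\inf_{\text{parameters satisfying (2)}}\mathcal N(\epsilon)=\Theta\Big(\frac{N^4}{\epsilon^2}\Big),\qquad \inf_{\text{parameters satisfying (3)}}\mathcal N(\epsilon)=\Theta\Big(\frac{N^3}{\epsilon^2}\Big).$$

**Proof.** Condition (2) implies (3), because $\beta\ge(1-\bar\alpha)/\tau$. It also forces $\gamma_2<2$. The lower bounds therefore follow from Theorem 2. For the upper bounds, take $\gamma=1/2$ and $\gamma=N$ in Theorem 1. □

**Remark 1.**

(i) The gain of order $N$ requires $\gamma_2$ of order $N$. Condition (3) permits this, while (2) does not. The experiments in [5] use steps below one.

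(ii) The hypothesis $\alpha_1<2\alpha_2$ is necessary. If it fails, then $\alpha_2\|\mathcal D_2z\|_1\le\alpha_1\|\mathcal D_1z\|_1$ for all $z$, so one can take $z^*=0$. There is then a zero of norm $O(N)$, and Lemma 4 gives $\mathcal N(\epsilon)=O(N^2/\epsilon^2)$ for (15) with $\gamma=1/2$.

### 3.2. Bounds for the Forward–Backward–Half-Forward Algorithm and Other Starting Points

Theorem 2 chooses the starting point. For steps of fixed size, the quartic delay occurs from every bounded start, including zero.

**Theorem 3.** *Assume (4) and (5), and fix $0<\eta\le1/2$. Consider either algorithm under the hypotheses of Lemma 4. For FB, assume also that $\bar\alpha\le1-\eta$ and that all six steps lie in $[\eta,1/\eta]$. There are constants $c,c'>0$, depending only on $\alpha_1,\alpha_2,\eta$, such that:*

*(i) For every $b\in C$ and every bounded start, $\|\bar x_n-x^*\|^2\le c'N^4/n$.*

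*(ii) There is $b\in C$ such that, from every bounded start, $\|\bar x_n-x^*\|>\epsilon$ whenever $c'N^2/\epsilon^2\le n\le cN^4/\epsilon^2$.*

*(iii) There is $b\in C$ such that, from every bounded start, $\|\bar x_n-x^*\|_\infty\ge\delta/2$ whenever $c'N^2\le n\le cN^4$.*

**Proof.** The norms $\|\cdot\|_V$ and $\|\cdot\|$ are equivalent, with constants depending only on $\eta$. Part (i) follows from Lemmas 1 and 4 and convexity.

Any two bounded starts are at distance $O(N)$. Thus, for the images of Lemma 2, (14) gives
$$\|\bar x_n-\hat x\|^2\le c_1\big(N^2/n+n\|r\|^2\big),$$
where $c_1$ depends only on $\alpha_1,\alpha_2,\eta$. Under (10), the right side is below $\epsilon^2$ in the range of (ii), for suitable $c,c'$. For $\kappa=1$, it is below $\delta^2/4$ in the range of (iii). The triangle inequality finishes the proof. □

For large $N$, the averaged FBHF iterates thus need $\Theta(N^4/\epsilon^2)$ iterations to settle within $\epsilon$. They need $\Theta(N^4)$ iterations to settle within $\delta/4$ at every pixel.

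The cubic barrier also persists from the zero start, for the whole family (15).

**Theorem 4.** *Assume (4) and (5). There are $c>0$ and $N_1$, depending only on $\alpha_1,\alpha_2$, with the following property. If $N\ge N_1$, $\gamma>0$, and FB uses (15) and $w_0=0$, then $\|\bar x_n-x^*\|>\epsilon$ for some $b\in C$ and some $n\ge cN^3/\epsilon^2$.*

**Proof.** Apply (8) and (14) to the two constructions. For the image satisfying (10), we get
$$\|\bar x_n-\hat x\|^2\le c_1\Big(\frac{(\gamma+\gamma^{-1})N^2}n+\frac{n\gamma\epsilon^4}{N^4}\Big).$$
In Lemma 3, $\hat p=0$ and $\hat q=0$. For that image and $\gamma\ge1$, we therefore get
$$\|\bar x_n-\hat x\|^2\le c_1\Big(\frac{N^2}n+\frac{n\epsilon^4}{\gamma N^2}\Big).$$
Here $c_1$ depends only on the weights. Put $c_2=1/(8c_1)$.

If $\gamma\le c_2N$, use the first image and $n=\lceil c_2N^4/(\gamma\epsilon^2)\rceil$. Otherwise, use the second image and $n=\lceil c_2\gamma N^2/\epsilon^2\rceil$. In both cases, $n\ge\min\{1,c_2^2\}N^3/\epsilon^2$. For large $N$, each of the two terms, including the factor $c_1$, is at most $\epsilon^2/4$. Since $\|x^*-\hat x\|\ge2\epsilon$, the result follows. □

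### 3.3. Applications to Restarted and Anchored Iterations

Keep the six FB steps constant, and allow any rule satisfying
$$w_{n+1}\in\operatorname{conv}\Big\{w_k+\lambda d(w_k):\ k\le n,\ 0\le\lambda\le2-\tfrac1{2\beta}\Big\}. \tag{19}$$
The coefficients may be chosen adaptively. This includes Halpern anchoring [13] and restarts from averages, as used in [14].

For such rules, we measure accuracy by objective values. Let $F^*$ be the optimal value of Problem 1, and put
$$H(q)=\min_{x\in C}\big\{\tfrac12\|x-b\|^2+\langle q,\mathcal D_2x\rangle\big\}.$$
This is the dual objective when $\mathcal D_1^Tp=\mathcal D_2^Tq$. In particular, $H(q^*)=F^*$ at every zero of $\boldsymbol A$.

**Theorem 5.** *Assume (3)–(5). There exist $b\in C$ and a bounded start such that every rule (19) satisfies, for all $n\le\sqrt{1-\bar\alpha}\,n_*$,*
$$\min_{x\in C}F(x,y_n)>F^*+\epsilon^2\qquad\text{or}\qquad H(q_n)<F^*-\epsilon^2 .$$

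**Proof.** Use the image, the start and the number $\vartheta$ from the proof of Theorem 2(i). By Lemma 5(i),
$$\|w_k+\lambda d(w_k)-w_0\|_V\le\|w_k-w_0\|_V+2\varrho .$$
Induction gives $\|w_n-w_0\|_V\le2n\varrho$. By (8), Lemma 5(iii) and (18),
$$|\langle r,w_n-w_0\rangle|\le\frac{2n\vartheta\|r\|^2}{\sqrt{1-\bar\alpha}}<\frac{\epsilon^2}4 .$$

For the image of Lemma 2, $(0,r_y)$ is a subgradient of $F$ at $(\hat x,\hat y)$. Hence, for every $x\in C$,
$$F(x,y_n)\ge F(\hat x,\hat y)-\tfrac14\epsilon^2\ge F^*+\tfrac12\|\hat x-x^*\|^2-\tfrac14\epsilon^2>F^*+\epsilon^2 .$$
For the image of Lemma 3, $F^*=\frac12\|b-x^*\|^2\ge2\epsilon^2$. Taking $x=b$ in the definition of $H$ gives $H(q_n)\le\langle q_n,\mathcal D_2b\rangle<\epsilon^2/4$. □

## 4. Numerical Illustration

The numbers in this section are evaluations of the proved bounds. No experiments were run.

Take $N=500$ and the weights $\alpha_1=7.7$, $\alpha_2=21.2$ from Table 1 of [5]. Then $a=7$ and $\delta\approx7.457$. The FB parameters selected in [5] for $\ell_2$-IC satisfy (3) and have $\gamma_2=0.1$. Theorem 2 gives the following worst-case guarantees, each for a suitable image and bounded start.

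| Error that persists | Number of iterations, at least |
|---|---|
| More than 1 grey level in root mean square | $1.9\times10^4$ |
| More than 0.1 grey levels in root mean square | $1.9\times10^6$ |
| More than 3.7 grey levels at some pixel | $3.6\times10^8$ |

In the last example, Lemma 5 and (8) give
$$\|x_{n+1}-x_n\|\le21\sqrt{\gamma_2}\,\delta/N^2<2\times10^{-4}.$$
Also, $\|x_n\|>10^4$ throughout the stated period. The relative change therefore stays below $2\times10^{-8}$ while the pixel error persists. The stopping tolerances $10^{-5}$ and $10^{-6}$ used in [5] would accept every one of these iterates.

## 5. Conclusions

Under (4) and (5), the relaxed parameter condition of [5] improves the optimal worst-case count of the forward–backward algorithm from order $N^4/\epsilon^2$ to order $N^3/\epsilon^2$. No constant steps satisfying that condition do better. With a fixed margin, the averaged forward–backward–half-forward iterates remain at the quartic order. If $\bar\alpha$ stays away from one, restarting and anchoring do not break the forward–backward lower bounds for primal and dual objective values.

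These are lower bounds for the stated algorithms, not for all first-order methods. They do not cover inertial extrapolation, forward–backward steps that change during the run, or global linear solves such as those in [11]. We have not determined the sharp order for errors $\epsilon$ tending to zero.

## References

1. Becker, S.R.; Combettes, P.L. An algorithm for splitting parallel sums of linearly composed monotone operators, with applications to signal recovery. *J. Nonlinear Convex Anal.* **2014**, *15*, 137–159.
2. Boţ, R.I.; Hendrich, C. Solving monotone inclusions involving parallel sums of linearly composed maximally monotone operators. *Inverse Probl. Imaging* **2016**, *10*, 617–640.
3. Chambolle, A.; Lions, P.L. Image recovery via total variation minimization and related problems. *Numer. Math.* **1997**, *76*, 167–188.
4. Setzer, S.; Steidl, G.; Teuber, T. Infimal convolution regularizations with discrete $\ell_1$-type functionals. *Commun. Math. Sci.* **2011**, *9*, 797–827.
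5. Chen, J.; Luo, X.; Tang, Y.; Dong, Q. Primal-dual splitting algorithms for solving structured monotone inclusion with applications. *Symmetry* **2021**, *13*, 2415.
6. Briceño-Arias, L.M.; Davis, D. Forward-backward-half forward algorithm for solving monotone inclusions. *SIAM J. Optim.* **2018**, *28*, 2839–2871.
7. Chambolle, A.; Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* **2011**, *40*, 120–145.
8. Valkonen, T.; Pock, T. Acceleration of the PDHGM on strongly convex subspaces. *arXiv* **2015**, arXiv:1511.06566.
9. Davis, D.; Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*; Springer: Cham, Switzerland, 2016; pp. 115–163.
10. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
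11. Jacobs, M.; Léger, F.; Li, W.; Osher, S. Solving large-scale optimization problems with a convergence rate independent of grid size. *SIAM J. Numer. Anal.* **2019**, *57*, 1100–1123.
12. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
13. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
14. Applegate, D.; Hinder, O.; Lu, H.; Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* **2023**, *201*, 133–184.
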